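# On the existence of the optimal state semigroup when the finite cost condition fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite horizon linear-quadratic problem with finitely many inputs and a coercive state weight, when only a dense set of initial states has finite cost. We ask whether the optimal states still form a $C_0$-semigroup on the energy space. For a skew-adjoint generator with compact resolvent this is impossible, whatever the control operator, unless the resolvent is Hilbert–Schmidt. For smooth actuators that reach every mode, this condition is also sufficient. For a single admissible input that reaches every mode, the optimal states form a group if and only if a regularized Hilbert transform satisfies a two-weight inequality. For contraction semigroups whose resolvent obeys a Hilbert–Schmidt bound typical of one space dimension, and admissible inputs, the semigroup exists and is bounded and strongly stable. We apply these results to waves, plates, an acoustic chamber and a one-dimensional heat-wave interaction.

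## 1. Introduction

The infinite horizon linear-quadratic (LQ) problem asks for a control that minimizes
$$J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt \tag{1.1}$$
along the solutions of $y'=Ay+Bu$, $y(0)=x$. A basic fact of the theory is that the optimal states form a $C_0$-semigroup $\Phi(t)$ on the state space $Y$. Thus the closed loop is well posed in the same energy space as the plant.

For boundary control this is known for parabolic equations [14], for hyperbolic equations [6], and for a class of coupled hyperbolic-parabolic systems [2]. For the last class, Acquistapace and Bucci [1] determined the domain of the generator $A_P$ of $\Phi(t)$, under a relation between two exponents.

These results rest on the *finite cost condition*, which requires every initial state to admit a control of finite cost. In [1, 2] it follows from exponential stability of $e^{At}$. In the fluid-elasticity example of [1], that stability is obtained by adding damping on the interface. The condition fails for undamped structures with finitely many distributed actuators [7]. It also fails for the one-dimensional heat-wave interaction without interface damping (Section 4.3).

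When it fails, the optimal cost operator is unbounded, and one works on the set of finite-cost states with a norm built from the cost. See Da Prato and Delfour [4] and, for unbounded $B$, Opmeer and Staffans [17]. For weakly observable hyperbolic systems, Han and Zuazua [9] estimate the energy of the optimal state by a stronger norm of the initial state. None of this decides the following.

**Question.** *If only a dense set of initial states has finite cost, do the optimal states still form a $C_0$-semigroup on the energy space?*

We show that the answer depends on how many modes each input has to control. With finitely many admissible inputs that reach every mode, it is positive for a string. It is negative for a membrane, even when $B$ is bounded and the actuators are smooth. To our knowledge, neither this obstruction nor the criteria below have been established before.

The results are stated in Section 1.2. Section 2 proves a trace inequality for the optimal gain and treats dissipative systems. Section 3 treats conservative systems, and Section 4 gives the PDE illustrations.

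### 1.1. Underlying framework

**Assumptions 1.1.** $Y$ and $Z$ are separable complex Hilbert spaces, and $U=\mathbb C^m$.

- $A$ generates a $C_0$-semigroup of contractions on $Y$.
- $B\in\mathcal L(U,[\mathcal D(A^*)]')$.
- $R\in\mathcal L(Y,Z)$, and $\|Rx\|\ge r\|x\|$ for some $r>0$ and all $x\in Y$.

These assumptions are in force throughout Sections 1–3. We call $B$ *admissible* if $\int_0^1\|B^*e^{A^*t}z\|^2dt\le C\|z\|^2$ on $\mathcal D(A^*)$. Mild solutions are then continuous in $Y$, and they depend continuously on $(x,u)\in Y\times L^2$, locally uniformly in time [21]. Admissibility is assumed only where stated.

We write $s=\sigma+i\omega$, denote Laplace transforms by a tilde, and set $G(s)=(s-A)^{-1}B\in\mathcal L(U,Y)$. A *finite-cost pair from $x$* is a pair $(y,u)\in L^2(0,\infty;Y\times U)$ that solves the state equation in the mild sense. Equivalently,
$$\tilde y(s)=(s-A)^{-1}x+G(s)\tilde u(s),\qquad \sigma>0. \tag{1.2}$$
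Let $V$ be the set of $x\in Y$ for which such a pair exists. For $x\in V$ these pairs form a closed affine space. Hence there is a unique optimal pair $(\hat y(\cdot;x),\hat u(\cdot;x))$, and it is linear in $x$.

We say that **the optimal state semigroup exists on $Y$** if $V$ is dense and there is a $C_0$-semigroup $\Phi(t)$ on $Y$ such that $\hat y(t;x)=\Phi(t)x$ a.e., for all $x\in V$. Its generator is denoted by $A_P$.

**Remark 1.2.** Let $A^*z=\bar\lambda z$ with $\|z\|=1$, and let $(y,u)$ be a finite-cost pair from $z$. Then $\eta=(y,z)$ solves $\eta'=\lambda\eta+(u,B^*z)$. Integrating $(|\eta|^2)'$ gives
$$1\le\big(2|\operatorname{Re}\lambda|+\|B^*z\|\big)\big(\|y\|_{L^2}^2+\|u\|_{L^2}^2\big).$$
If $V=Y$, the optimal pair depends boundedly on $x$, by the closed graph theorem. So $V\ne Y$ whenever $\operatorname{Re}\lambda$ and $B^*z$ both tend to zero along a sequence of such eigenvectors.

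We call the system *conservative* if $A$ is skew-adjoint with compact resolvent. In that case we fix an orthonormal basis with $Ae_n=i\omega_ne_n$ and put
$$\beta_n=\|B^*e_n\|,\qquad \nu=\sum_n\delta_{\omega_n},\qquad \mu=\sum_n\beta_n^2\,\delta_{\omega_n}.$$
Two conditions will recur:
$$B^*\text{ is injective on every eigenspace of }A; \tag{F}$$
$$\sum_n\frac1{1+\omega_n^2}<\infty. \tag{HS}$$
The first is Fattorini's condition that the inputs reach every mode. The second says that $(1-A)^{-1}$ is a Hilbert–Schmidt operator.

### 1.2. Existence of the semigroup: statement of the main results

**Theorem 1.3 (The Hilbert–Schmidt threshold).** *Let the system be conservative.*

*(a) If the optimal state semigroup exists on $Y$, then (F) and (HS) hold.*

*(b) If (F) and (HS) hold and $B$ has range in $\mathcal D(A)$, then the optimal state semigroup exists on $Y$ and extends to a $C_0$-group.*

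*(c) Suppose that (F) holds, $B$ is admissible, $\nu([-T,T])$ grows at most polynomially in $T$, and (HS) fails. Then $V$ contains every $e_n$, but for each $\tau>0$*
$$\sup\big\{\|\hat y(t;x)\|:\ 0\le t\le\tau,\ x\in V,\ \|x\|=1\big\}=\infty .$$

For rougher actuators the relevant condition is
$$\sum_n\beta_n^2\,\Big|\sum_l\frac{x_l}{1+i(\omega_n-\omega_l)}\Big|^2\le L^2\sum_l|x_l|^2 \tag{TW}$$
for all finitely supported sequences $(x_l)$. This is a two-weight inequality from $L^2(\nu)$ to $L^2(\mu)$ for the Hilbert transform regularized at unit scale.

**Theorem 1.4 (The two-weight criterion).** *Let the system be conservative and satisfy (F).*

*(a) If (TW) holds, then $B$ is admissible, and the optimal state semigroup exists on $Y$ and extends to a $C_0$-group. Moreover, $\sup_{|t|\le1}\|\Phi(t)\|$ is bounded in terms of $L$ and $\|R\|$ only.*

*(b) Let $m=1$ and let $B$ be admissible. The optimal state semigroup exists on $Y$ and extends to a $C_0$-group if and only if (TW) holds. If in addition*
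$$a:=\sup_{|I|=1}\ \sum_{\omega_n\in I}\beta_n<\infty, \tag{1.3}$$
*where $I$ runs over intervals, then existence of the semigroup alone is equivalent to (TW).*

The third result allows dissipation and applies to hyperbolic-parabolic systems. It requires no basis of eigenvectors.

**Theorem 1.5 (Systems of one-dimensional type).** *Let $B$ be admissible and suppose that*
$$\|(s-A)^{-1}\|_{HS}^2\le C/\sigma\qquad\text{for }\sigma\ge1. \tag{1.4}$$
*Then $\|\hat y(t;x)\|\le C'\|x\|$ for all $t\ge0$ and $x\in V$. If $V$ is dense, the optimal state semigroup exists on $Y$, it is bounded, and $\Phi(t)x\to0$ as $t\to\infty$ for every $x\in Y$.*

**Corollary 1.6.** *Let the system be conservative with simple eigenvalues, and let $m=1$. Consider actuators $B=b\in Y$ with $(b,e_n)\neq0$ for all $n$. The optimal state semigroup exists on $Y$*

- *for some such $b$ if and only if (HS) holds;*
- *for every such $b$ if and only if $\sup_{|I|=1}\nu(I)<\infty$.*

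**Remarks 1.7.** i) Let $\Phi_\delta$ be the optimal state semigroup of the damped system $(A-\delta,B)$. Under Theorem 1.4(a), or Theorem 1.5 with $V$ dense, the proofs give $\Phi_\delta(t)x\to\Phi(t)x$ as $\delta\to0$ for *every* $x\in Y$. This explains the meaning of $\Phi(t)x$ for states of infinite cost. Under Theorem 1.3(c), instead, $\sup_{t\le\tau}\|\Phi_\delta(t)\|\to\infty$ by Lemma 2.3. So the obstruction is also visible in lightly damped structures.

ii) In the conservative case $A_P$ and its domain are described in Proposition 3.3. For a single admissible input, Proposition 3.4 characterizes existence of the semigroup without (1.3), by a less simple condition than (TW).

iii) For $m\ge2$ we prove only that (TW) is sufficient. Our necessary conditions concern conservative systems only. We do not decide the Question for multidimensional hyperbolic-parabolic systems.

The mechanism can be seen in finite dimensions. Testing the Riccati equation on an undamped mode $e_n$ gives $\|B^*Pe_n\|=\|Re_n\|$. Thus the optimal gain on a mode does not become small when the mode is hard to control. We prove a version of this identity that needs no Riccati equation, together with a trace inequality that replaces it under dissipation.

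The Hardy space formula for the optimal control of a stable system is that of Staffans [20] and of Weiss and Weiss [22]. The link between rank one perturbations and two-weight inequalities comes from Nikolski and Treil [16] and Liaw and Treil [15]. For two-weight inequalities themselves see [11, 12]. Finite-dimensional regulators with skew-Hermitian dynamics are studied by Estévez and Yakubovich [5].

## 2. From damped problems to the undamped one

Let $E=Y\times U$, with squared norm $\|Ry\|^2+\|u\|^2$. Let $H^2$ be the Hardy space of the right half-plane, normed so that the Laplace transform is unitary. Let $H^2_-$ be its orthogonal complement in $L^2(i\mathbb R)$. We refer to [18] for the facts on Hardy and Smirnov classes used below.

The transforms of the finite-cost pairs from $0$ form the closed subspace
$$\mathcal N=\{(Gv,v):\ v\in H^2(U),\ Gv\in H^2(Y)\}\subset H^2(E).$$
A finite-cost pair is optimal exactly when its transform is orthogonal to $\mathcal N$.

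The space $\mathcal N$ is invariant under multiplication by bounded analytic scalar functions. By the Beurling–Lax theorem, $\mathcal N=\Theta H^2(U')$ for some Hilbert space $U'$, where $\Theta$ is analytic, contractive, and isometric a.e. on $i\mathbb R$. It has the form
$$\Theta=(GM,M),\qquad \|M(s)\|\le1,\qquad\|G(s)M(s)\|\le 1/r. \tag{2.1}$$
We use this only when almost every point of $i\mathbb R$ lies in the resolvent set. Then $M(i\omega)$ is injective a.e., so $\dim U'\le m$.

For $0<\delta<1$, a subscript $\delta$ marks the objects associated with $A_\delta=A-\delta$. In the damped problem every $x\in Y$ has finite cost.

**Lemma 2.1 (Trace inequality).** *There is $K_\delta\in\mathcal L(\mathcal D(A),U'_\delta)$ such that the optimal control of the damped problem has transform $-M_\delta(s)K_\delta(s-A_\delta)^{-1}x$. Moreover:*

*(a) $\|K_\delta e\|\le\|Re\|$ for every eigenvector $e$ of $A$;*

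*(b) $\|K_\delta(s-A)^{-1}\|_{HS}\le\|R(s-A)^{-1}\|_{HS}$ for $\sigma>\delta$;*

*(c) for $x\in V$, the damped optimal pairs converge to $(\hat y,\hat u)$ in $L^2(0,\infty;E)$ as $\delta\to0$.*

*Proof.* **1.** Let $\mathcal T$ be the isometry of $L^2$ spaces that corresponds to multiplication by $\Theta_\delta$. Put $f_x(t)=(e^{A_\delta t}x,0)$ and $g_x=\mathcal T^*f_x$. The optimal pair is $f_x-\mathcal Tg_x$.

Since $\mathcal T^*$ commutes with left shifts, $g_x(t+\cdot)=g_{e^{A_\delta t}x}$. For $x\in\mathcal D(A)$ it follows that $g_x\in H^1$ and $g_x'=g_{A_\delta x}$. Set $K_\delta x=g_x(0)$, so that $g_x(t)=K_\delta e^{A_\delta t}x$. This gives the formula for the control on $\mathcal D(A)$, and by density on $Y$.

For $C=K_\delta$ or $C=R$, the form $q_C(x)=\int_0^\infty\|Ce^{A_\delta t}x\|^2dt$ extends boundedly to $Y$. From $\|g_x\|\le\|f_x\|$ we obtain
$$q_{K_\delta}\le q_R. \tag{2.2}$$
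On an eigenvector this is (a).

**2.** Fix $s$ with $\sigma>0$. Put $S=(s-A_\delta)^{-1}$ and $T=(\bar s+A_\delta)S$. Then
$$\|x\|^2-\|Tx\|^2=-4\sigma\operatorname{Re}(A_\delta Sx,Sx)\ge4\sigma\delta\|Sx\|^2 .$$
So $T$ is a contraction and $\sum_j\|T^jSx\|^2<\infty$. As $S$ has dense range, $T^j\to0$ strongly. The same argument gives $T^{*j}\to0$ strongly.

For $v\in\mathcal D(A)$ we have $2\operatorname{Re}q_C(A_\delta v,v)=-\|Cv\|^2$. Taking $v=Sx$ gives $q_C(x)-q_C(Tx)=2\sigma\|CSx\|^2$, and therefore
$$q_C(x)=2\sigma\sum_{j\ge0}\|CST^jx\|^2 .$$
Let $D=(I-TT^*)^{1/2}$. By telescoping, $\sum_j\|DT^{*j}z\|^2=\|z\|^2$. For an orthonormal basis $(z_l)$ of $Y$ it follows that
$$\sum_lq_C(Dz_l)=2\sigma\sum_j\|DT^{*j}(CS)^*\|_{HS}^2=2\sigma\|CS\|_{HS}^2 .$$
Together with (2.2), this proves (b) at the point $s+\delta$.

**3.** Let $w=(\hat y,\hat u)$, and let $w_\delta$ be the damped optimal pair. The pair $e^{-\delta t}w$ solves the damped equation, so $\|w_\delta\|\le\|w\|$. Every weak limit of $w_\delta$ as $\delta\to0$ satisfies (1.2) and has norm at most $\|w\|$. Hence it equals $w$. Weak convergence and the norm bound give (c). ∎

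We say that an $\mathcal L(Y)$-valued function $F$ satisfies $(Q_\sigma)$ with constant $C$ if, for all $x\in Y$,
$$|\sigma|\int_{\mathbb R}\|F(\sigma+i\omega)x\|^2d\omega\le C\|x\|^2,\qquad|\sigma|\int_{\mathbb R}\|F(\sigma+i\omega)^*x\|^2d\omega\le C\|x\|^2 .$$
By Plancherel's theorem, $(s-A)^{-1}$ satisfies $(Q_\sigma)$ with constant $\pi$ for $\sigma>0$. In the conservative case this also holds for $\sigma<0$.

We shall use the theorem of Gomilko [8] and Shi and Feng [19]. Suppose that a closed, densely defined operator has the half-plane $\sigma>\sigma_1\ge0$ in its resolvent set, and that its resolvent satisfies $(Q_\sigma)$ there with a uniform constant. Then it generates a $C_0$-semigroup of growth bound at most $\sigma_1$. We also need the standard estimate behind this theorem.

**Lemma 2.2.** *Let $\Psi$ be a $C_0$-semigroup, and let $\sigma>0$ exceed its growth bound. If the resolvent of its generator satisfies $(Q_\sigma)$ with constant $C$, then $\|\Psi(1/\sigma)\|\le C$.*

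*Proof.* We have
$$te^{-\sigma t}(\Psi(t)x,z)=\int_0^t\big(e^{-\sigma\tau}\Psi(\tau)x,\ e^{-\sigma(t-\tau)}\Psi(t-\tau)^*z\big)\,d\tau .$$
By the Cauchy–Schwarz inequality and Plancherel's theorem, the modulus of the integral is at most $C\|x\|\|z\|/(2\pi\sigma)$. Take $t=1/\sigma$. ∎

For $\sigma>\delta$ put
$$\Delta_\delta(s)=G(s)\,M_\delta(s-\delta)\,K_\delta(s-A)^{-1}.$$

**Lemma 2.3.** *Let $B$ be admissible.*

*(a) The damped optimal states form a $C_0$-semigroup $\Phi_\delta$. For $x\in V$, $\Phi_\delta(t)x\to\hat y(t;x)$ locally uniformly in $t$.*

*(b) If $\Delta_\delta$ satisfies $(Q_{\delta+1/t})$ with constant $C$, then $\|\Phi_\delta(t)\|\le2\pi+2C$.*

*(c) If $V$ is dense and $\|\hat y(t;x)\|\le C\|x\|$ for $x\in V$ and $0\le t\le\tau$, where $\tau>0$, then the optimal state semigroup exists on $Y$.*

*Proof.* Optimal states are continuous, and a tail of an optimal pair is optimal. So the maps $x\mapsto\hat y(t;x)$ preserve $V$ and obey the semigroup law there. Extension by continuity gives (c).

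The same argument applies to the damped problem, whose optimal control depends boundedly on $x$. The convergence in (a) follows from Lemma 2.1(c) and admissibility.

All orbits of $\Phi_\delta$ are square integrable, so $\Phi_\delta$ is exponentially stable by Datko's theorem. Its Laplace transform at $s-\delta$ is $(s-A)^{-1}-\Delta_\delta(s)$. Lemma 2.2 now gives (b). ∎

*Proof of Theorem 1.5.* We show that $\Delta_\delta$ satisfies $(Q_\sigma)$ for all $\sigma>\delta$, with a constant independent of $\sigma$ and $\delta$.

**1.** By Lemma 2.1(b) and (1.4),
$$\|K_\delta(s-A)^{-1}\|^2\le C/\sigma,\qquad\sigma\ge1. \tag{2.3}$$
We use the theorem of Jacob and Partington [10]. Let $A_1$ generate a contraction semigroup on $Y$, and let $c\in\mathcal L(\mathcal D(A_1),\mathbb C)$ satisfy $\|c(s-A_1)^{-1}\|\le\kappa\sigma^{-1/2}$ for $\sigma>0$. Then $\|ce^{A_1\cdot}x\|_{L^2(0,\infty)}\le C\kappa\|x\|$. By the closed graph theorem, $C$ may be taken independent of $c$.

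Apply this with $A_1=A-1$ to the at most $m$ coordinates of $K_\delta$. We get $\int_0^1\|K_\delta e^{At}x\|^2dt\le C\|x\|^2$. By contractivity the same bound holds on each interval $[j,j+1]$, $j\ge0$. Hence
$$\int_{\mathbb R}\|K_\delta(s-A)^{-1}x\|^2d\omega\le C(1+1/\sigma)\|x\|^2,\qquad\sigma>0. \tag{2.4}$$

**2.** Let $\sigma\ge1$. Admissibility gives $\|G(s)\|^2\le C/\sigma$ and $\int\|G(s)^*z\|^2d\omega\le C\|z\|^2$. Recall that $\|M_\delta\|\le1$. The first of these bounds and (2.4) give the estimate for $\Delta_\delta$. The second and (2.3) give the estimate for $\Delta_\delta^*$.

**3.** Let $\delta<\sigma<1$. By (2.1), $\|G(s)M_\delta(s-\delta)\|\le1/r$, so (2.4) gives the estimate for $\Delta_\delta$.

For the adjoint, use $G(s)=G(1+i\omega)+(1-\sigma)(1+i\omega-A)^{-1}G(s)$. With Lemma 2.1(b) this yields
$$\|\Delta_\delta(s)^*z\|\le C\,\|(s-A)^{-1}\|_{HS}\,\|h(\omega)\|,\qquad h(\omega)=\big(G(1+i\omega)^*z,\ (1-i\omega-A^*)^{-1}z\big).$$
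The function $h$ is a Fourier transform of $e^{-t}(B^*e^{A^*t}z,e^{A^*t}z)$, $t>0$. Thus $\|h\|_{H^1(\mathbb R)}\le C\|z\|$, and
$$\sum_{j\in\mathbb Z}\ \sup_{[j,j+1]}\|h\|^2\le C\|z\|^2. \tag{2.5}$$
Let $S_j=(1+ij-A)^{-1}$, so that $(s-A)^{-1}=S_j+(1+ij-s)(s-A)^{-1}S_j$. Applying $(Q_\sigma)$ for the free resolvent to the columns of $S_j$, we find
$$\sigma\int_j^{j+1}\|(s-A)^{-1}\|_{HS}^2\,d\omega\le(2+4\pi)\|S_j\|_{HS}^2\le C .$$
With (2.5), this gives the estimate for $\Delta_\delta^*$.

**4.** By Lemma 2.3, $\|\Phi_\delta(t)\|\le C'$ for all $\delta$ and $t$, and the bound passes to $\hat y(t;x)$. If $V$ is dense, we obtain a bounded semigroup $\Phi$. For $x\in V$,
$$t\|\Phi(t)x\|^2\le C'^2\int_0^\infty\|\hat y(\tau;x)\|^2d\tau<\infty .$$
Strong stability on $Y$ follows by density. ∎

## 3. Conservative systems: the obstruction and the two-weight criterion

In this section the system is conservative. We write $x_n=(x,e_n)$ and $b_nv=(v,B^*e_n)$, so that
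$$G(s)v=\sum_n\frac{b_nv}{s-i\omega_n}\,e_n .$$
Consider the Szegő condition
$$\int_{\mathbb R}\frac{\log(1+\|RG(i\omega)\|^2)}{1+\omega^2}\,d\omega<\infty. \tag{3.1}$$
When it holds, $\phi$ denotes a scalar outer function with $|\phi(i\omega)|^{-2}=1+\|RG(i\omega)\|^2$. Thus $\log|\phi|$ is the Poisson integral of its boundary values.

**Lemma 3.1 (The gain on a mode).** *Assume (F) and (3.1). Then $M(s)$ is invertible for $\sigma>0$, and $\|M(s)^{-1}\|\le1/|\phi(s)|$. Each $e_n$ belongs to $V$, and its optimal control has transform*
$$-\frac{M(s)k_n}{s-i\omega_n},\qquad\text{where } k_n\in U'\text{ and }\|k_n\|=\|Re_n\|. \tag{3.2}$$

*Proof.* **1.** For $v\in H^2(U)$, each coordinate $(x_n+b_nv(s))/(s-i\omega_n)$ belongs to the Smirnov class. Hence $(s-A)^{-1}x+Gv$ lies in $H^2(Y)$ as soon as its boundary values are square integrable.

Fix $s_0$ in the right half-plane and $c\in U$, and let $h(s)=c/(s+\bar s_0)$. Then $(G\phi h,\phi h)\in\mathcal N$, with norm at most $\|h\|$. So $\phi h=Mh_1$ with $\|h_1\|\le\|h\|$. Since $h$ is a reproducing kernel at $s_0$, we have $\|h_1(s_0)\|\le\|h(s_0)\|$. It follows that $\phi(s_0)c=M(s_0)c_1$ for some $c_1$ with $\|c_1\|\le\|c\|$. As $\dim U'\le m$, the first assertion follows.

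**2.** Let $I$ be a bounded open interval around $\omega_n$ whose closure contains no other frequency value. Let $\phi_0$ be an outer function with modulus $1$ on $iI$ and $|\phi|$ on the rest of $i\mathbb R$. It is analytic and nonzero near $i\omega_n$.

By (F) we can choose $c\in U$ so that $v(s)=\phi_0(s)c/(s+1)$ satisfies $b_lv(i\omega_n)=-\delta_{ln}$ whenever $\omega_l=\omega_n$. Then $(s-A)^{-1}e_n+Gv$ is bounded on $iI$ and square integrable on the rest of $i\mathbb R$. By step 1, $e_n\in V$.

**3.** Let $w$ be the transform of the optimal pair from $e_n$, and put $F(s)=(s-i\omega_n)w(s)-(e_n,0)$. By (1.2), $F/(s+1)\in\mathcal N$. Hence $F=-\Theta k$, with $k/(s+1)\in H^2(U')$. On $i\mathbb R$,
$$\frac{k}{s-1}=\frac{\Theta^*(e_n,0)}{s-1}-\frac{s-i\omega_n}{s-1}\,\Theta^*w .$$
Optimality means $\Theta^*w\in H^2_-$, so both terms on the right lie in $H^2_-$. The function $(k(s)-k(1))/(s-1)$ therefore belongs to both $H^2$ and $H^2_-$. Thus $k$ is a constant $k_n$, and
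$$w(s)=\frac{(e_n,0)-\Theta(s)k_n}{s-i\omega_n}.$$
On $i\mathbb R$ the numerator has norm at least $\big|\|Re_n\|-\|k_n\|\big|$ a.e. Since $w$ is square integrable, this number is zero. ∎

*Proof of Theorem 1.3(a).* We may assume that $B$ is injective, because optimal controls take values in $(\ker B)^\perp$.

**1.** Suppose $Ae=i\omega_ne$ and $B^*e=0$. For $x\in V$, (1.2) gives $(x,e)/(s-i\omega_n)\in H^2$, so $(x,e)=0$. Since $V$ is dense, (F) holds.

For large real $s_0$, (1.2) and density show that $(s_0-A_P)^{-1}-(s_0-A)^{-1}$ has range in $G(s_0)U$. Hence $A_P$ has compact resolvent.

**2.** We prove (3.1). Choose $\lambda$ with $\operatorname{Re}\lambda<0$ that is not an eigenvalue of $A_P$. Suppose that the subspace $\{f(-\bar\lambda):f\in\mathcal N\}$ of $E$ has dimension less than $m$. Then it is orthogonal to $(G(\lambda)c,c)$ for some $c\ne0$.

The pair $e^{\lambda t}(G(\lambda)c,c)$ is a finite-cost pair from $x=G(\lambda)c$. Its transform is orthogonal to $\mathcal N$, so it is optimal. Thus $\Phi(t)x=e^{\lambda t}x$ with $x\neq0$, a contradiction.

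Consequently there is an $m\times m$ matrix function $N$, with $\det N\not\equiv0$, such that the columns of $N$ and of $GN$ lie in $H^2$. Almost everywhere on $i\mathbb R$,
$$\|G\|\le\|GN\|\,\|N\|^{m-1}/|\det N| .$$
A nonzero function of Smirnov class has a Poisson integrable logarithm. Applying this to $\det N$ gives (3.1).

**3.** By Lemma 3.1, for finite sums $x=\sum x_ne_n$,
$$(s_0-A)^{-1}x-(s_0-A_P)^{-1}x=G(s_0)M(s_0)\sum_n\frac{x_nk_n}{s_0-i\omega_n}.$$
The operator $G(s_0)M(s_0)$ is injective on a finite-dimensional space. So the last sum defines a bounded operator of finite rank on $Y$. Its Hilbert–Schmidt norm is finite:
$$\sum_n\frac{\|Re_n\|^2}{s_0^2+\omega_n^2}<\infty .$$
Since $\|Re_n\|\ge r$, this is (HS). ∎

**Lemma 3.2.** *(a) If $\nu([-T,T])$ grows at most polynomially, in particular under (HS), then (3.1) holds.*

*(b) Under (1.3), condition (3.1) holds and $1/|\phi(s)|\le C(a,\|R\|)$ for $\sigma\ge1$.*

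*Proof.* (a) Let $d(\omega)$ be the distance from $\omega$ to the set of frequencies. Then $\|G(i\omega)\|\le\|G(1)\|\,(1+|1-i\omega|/d(\omega))$. Also,
$$\int_j^{j+1}d(\omega)^{-1/2}d\omega\le C\big(1+\nu([j-1,j+2])\big).$$
By Jensen's inequality, the integral of $\log(1+\|RG(i\omega)\|^2)$ over $[j,j+1]$ is $O(\log(2+|j|))$. This gives (3.1).

(b) For $\omega\in[j,j+1]$ we have $\|G(i\omega)\|^2\le Ca^2+F_j(\omega)$, where
$$F_j(\omega)=\sum_{\omega_n\in[j-1,j+2]}\frac{\beta_n^2}{(\omega-\omega_n)^2}.$$
Given $\tau>0$, the intervals $|\omega-\omega_n|\le\beta_n/\tau$ attached to this sum have total length at most $6a/\tau$. The integral of $F_j$ over their complement is at most $6a\tau$. Hence $|\{F_j>\tau^2\}|\le12a/\tau$.

It follows that $\int_j^{j+1}\log(1+\|RG(i\omega)\|^2)\,d\omega\le C(a,\|R\|)$ for every $j$. This bounds the Poisson integral on $\sigma\ge1$. ∎

*Proof of Theorem 1.3(c).* By Lemmas 3.1 and 3.2, $V$ contains every $e_n$. If the supremum were finite, Lemma 2.3(c) would give the optimal state semigroup on $Y$. This contradicts part (a). ∎

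**Proposition 3.3 (The generator).** *Assume (F) and (HS). Then $V$ is dense, and $Kx=\sum x_nk_n$ is bounded on $\mathcal D(A)$. For every $x\in V$ the optimal control has transform $-M(s)K(s-A)^{-1}x$. The function $X=M^{-1}$ extends analytically to $\rho(A)$, where*
$$X(s)=X(1)+K\big(G(s)-G(1)\big),\qquad X(-\bar s)^*X(s)=I+G(-\bar s)^*R^*RG(s). \tag{3.3}$$
*If the optimal state semigroup exists on $Y$, then each $s\in\rho(A)$ at which $X(s)$ is invertible belongs to $\rho(A_P)$, and*
$$(s-A_P)^{-1}=(s-A)^{-1}-G(s)X(s)^{-1}K(s-A)^{-1}. \tag{3.4}$$
*In particular, $\mathcal D(A_P)$ consists of the vectors $x=x_0-G(1)M(1)Kx_0$ with $x_0\in\mathcal D(A)$, and $A_Px=Ax-BM(1)Kx_0$.*

*Proof.* Lemmas 3.1 and 3.2 give the density of $V$, and the formula for the control on finite sums of eigenvectors. The boundedness of $K$ follows from (3.2) and (HS).

By Lemma 2.1(b) and (c), for every $x\in V$ the transform at $s$ of the optimal control has norm at most $\|R\|\,\|(s-A)^{-1}\|_{HS}\|x\|$. So the formula extends to $V$ by continuity in the norm of $Y$.

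For $c\in U'$, the function $(\Theta(s)-\Theta(1))c/(1-s)$ belongs to $H^2(E)$ and is orthogonal to $\Theta H^2(U')$. By the resolvent identity it satisfies (1.2) with $x=G(1)M(1)c$. It is therefore the transform of an optimal pair, and
$$\frac{M(s)-M(1)}{1-s}=-M(s)K(s-A)^{-1}G(1)M(1).$$
This is the first identity in (3.3), which provides the extension of $X$. The second holds a.e. on $i\mathbb R$ because $\Theta$ is isometric there. It holds on $\rho(A)$ by analytic continuation.

If the semigroup exists, (3.4) holds for large $\sigma$ by (1.2) and density. Hence $A_P$ has compact resolvent, and (3.4) continues analytically outside a countable closed set. If $s\in\rho(A)$ and $X(s)$ is invertible, the resolvent stays bounded near $s$, so $s\in\rho(A_P)$. The last assertion is the case $s=1$. ∎

*Proof of Theorem 1.4.* **1.** Assume (TW), and let $H$ be the operator with matrix
$$H_{nl}=\frac{\beta_n}{1+i(\omega_n-\omega_l)},\qquad\|H\|\le L .$$
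Its rows are square summable and $\beta_n>0$, so (HS) holds. Testing (TW) on the indicator of the frequencies in a unit interval $I$ gives
$$\mu(I)\,\nu(I)\le4L^2 . \tag{3.5}$$
By the Cauchy–Schwarz inequality, (1.3) holds with $a\le2L$. Also $\mu(I)\le4L^2$. Hence $B$ is admissible by the Carleson measure criterion [21, §5.3], and
$$\|G(s)\|^2\le g(s)^2:=\sum_n\frac{\beta_n^2}{|s-i\omega_n|^2}\le\frac{CL^2}{|\sigma|},\qquad|\sigma|\ge1. \tag{3.6}$$

**2.** Let $S=(s-A)^{-1}$, and let $\Gamma(s)$ be the rank one operator with matrix
$$\Gamma(s)_{nl}=\frac{\beta_n}{(s-i\omega_n)(s-i\omega_l)}. \tag{3.7}$$
Comparing entries gives
$$\Gamma(s)=SHS+SH-HS .$$
Since $\|S\|\le1$ for $|\sigma|\ge1$, the function $\Gamma$ satisfies $(Q_\sigma)$ there with constant $9\pi L^2$. Note also that
$$\|\Gamma(s)x\|=g(s)\Big|\sum_l\frac{x_l}{s-i\omega_l}\Big|,\qquad\|\Gamma(s)^*z\|=\|S\|_{HS}\Big|\sum_n\frac{\beta_nz_n}{\bar s+i\omega_n}\Big| .$$

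Now let $\Delta(s)=G(s)N(s)K'S$. Here $K'$ maps $\mathcal D(A)$ boundedly into a finite-dimensional space, with $\|K'e_l\|\le\|R\|$. The matrix $N(s)$ is continuous on the vertical line considered, with $\|N(s)\|\le c$.

Using orthonormal coordinates, put $x^{(j)}_l=(K'e_l)_j\,x_l$ and $z^{(j)}_n=(B^*e_n)_j\,z_n/\beta_n$. Then
$$\|\Delta(s)x\|^2\le c^2\sum_j\|\Gamma(s)x^{(j)}\|^2,\qquad\|\Delta(s)^*z\|^2\le c^2\|R\|^2\sum_j\|\Gamma(s)^*z^{(j)}\|^2 .$$
Moreover $\sum_j\|x^{(j)}\|^2\le\|R\|^2\|x\|^2$ and $\sum_j\|z^{(j)}\|^2=\|z\|^2$. Therefore
$$\Delta\text{ satisfies }(Q_\sigma)\text{ with constant }9\pi c^2L^2\|R\|^2,\qquad|\sigma|\ge1. \tag{3.8}$$

**3.** By Lemma 2.1(a), (3.8) applies to $\Delta_\delta$ with $c=1$. Lemma 2.3 then bounds $\Phi_\delta(t)$ for $0\le t\le1$, uniformly in $\delta$. Since $V$ is dense, the optimal state semigroup exists on $Y$, with the same bound.

**4.** By (3.6) there is $\sigma_1\ge1$, depending only on $L$ and $\|R\|$, such that $\|G(-\bar s)^*R^*RG(s)\|\le1/2$ for $\sigma\le-\sigma_1$. By (3.3), $X(s)$ is invertible there. Lemmas 3.1 and 3.2(b) give
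$$\|X(s)^{-1}\|\le2\|X(-\bar s)\|\le C(L,\|R\|).$$
By (3.4) and (3.8), the resolvent of $-A_P$ satisfies $(Q_\sigma)$ uniformly for $\sigma\ge\sigma_1$. The Gomilko–Shi–Feng theorem shows that $-A_P$ is a generator, so $\Phi$ extends to a group. Lemma 2.2 bounds $\Phi(-t)$ for $0<t<1/\sigma_1$, and the group law extends the bound to $0\le t\le1$. This proves (a).

**5.** Let $m=1$, let $B$ be admissible, and suppose that the semigroup exists. By Theorem 1.3(a), Proposition 3.3 applies, with $X$ scalar. If $\Phi$ is a group, fix $\sigma<0$. If instead (1.3) is assumed, fix $\sigma>0$. In both cases take $|\sigma|$ large, and put $s_n=\sigma+i\omega_n$.

We claim that $\sup_n|X(s_n)|<\infty$. For $\sigma>0$ this follows from Lemmas 3.1 and 3.2(b). For $\sigma<0$ it follows from (3.3), because $|X(-\bar s_n)|\ge1$, while $\|G(s_n)\|=\|G(-\bar s_n)\|$ is bounded by admissibility. Also $X(s_n)\ne0$, since otherwise (3.4) would have a pole at $s_n\in\rho(A_P)$.

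Consider the bounded operator
$$W=\sigma\int_0^{\pm\infty}e^{-\sigma t}e^{-At}\Phi(t)\,dt,$$
where the sign is that of $\sigma$ and the integral converges strongly. By (3.4) its matrix is
$$W_{nl}=\sigma\big((s_n-A_P)^{-1}e_l,e_n\big)=\delta_{nl}-\frac{b_nk_l}{X(s_n)\,\big(\sigma+i(\omega_n-\omega_l)\big)} .$$
Since $|k_l|\ge r$ and $X(s_n)$ is bounded, the matrix $\beta_n/(\sigma+i(\omega_n-\omega_l))$ defines a bounded operator $H'$. Comparing entries once more,
$$H=H'+(\sigma-1)\int_0^\infty e^{-t}e^{-At}H'e^{At}\,dt .$$
Thus $H$ is bounded, which is (TW). Together with (a), this proves (b). ∎

*Proof of Theorem 1.3(b).* We have $1+\omega_l^2\le2(1+\omega_n^2)(1+(\omega_n-\omega_l)^2)$. Hence
$$\sum_{n,l}|H_{nl}|^2\le2\sum_n(1+\omega_n^2)\beta_n^2\ \sum_l\frac1{1+\omega_l^2}<\infty .$$
So (TW) holds, and Theorem 1.4(a) applies. ∎

*Proof of Corollary 1.6.* The first assertion follows from Theorem 1.3(a) and (b).

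If $\sup_{|I|=1}\nu(I)<\infty$, then (1.4) and (HS) hold. So $V$ is dense and Theorem 1.5 applies.

Otherwise, choose disjoint unit intervals $I_j$ with $\nu(I_j)\ge16^j$. Choose $b$ with positive summable coefficients, such that some frequency in $I_j$ has coefficient at least $2^{-j}$. Then (1.3) holds, while $\mu(I_j)\nu(I_j)\ge4^j$. By (3.5), (TW) fails. By Theorem 1.4(b), the semigroup does not exist. ∎

**Proposition 3.4.** *Let $m=1$, let $B$ be admissible, and assume the necessary conditions (F) and (HS). The optimal state semigroup exists on $Y$ if and only if $\phi\,\Gamma$, with $\Gamma$ given by (3.7), satisfies $(Q_\sigma)$ with one constant for all sufficiently large $\sigma$.*

*Proof.* For $m=1$ we have $|M|=|\phi|$ on $i\mathbb R$. Since $\phi$ is outer, $|M|\le|\phi|$ in the half-plane, and Lemma 3.1 gives equality. Moreover $G(s)K(s-A)^{-1}=D_1\Gamma(s)D_2$, where the diagonal operators $D_1,D_2$ are bounded, invertible and independent of $s$.

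So the stated condition is equivalent to $(Q_\sigma)$, uniformly for large $\sigma$, for the right-hand side $\mathcal R(s)$ of (3.4). Necessity follows from Plancherel's theorem.

Conversely, (3.3) gives $X'(s)=-K(s-A)^{-1}G(s)$, and hence $\mathcal R'=-\mathcal R^2$. For $x\in V$ the transform of $t\hat y(t;x)$ is therefore $\mathcal R(s)^2x$. Fourier inversion gives
$$te^{-\sigma t}|(\hat y(t;x),z)|\le\frac1{2\pi}\int_{\mathbb R}|(\mathcal R(s)x,\mathcal R(s)^*z)|\,d\omega\le\frac C\sigma\|x\|\|z\| .$$
Take $\sigma=1/t$ for small $t$, and apply Lemma 2.3(c). ∎

## 4. The role of dimension: PDE illustrations

### 4.1. Waves, plates and an acoustic chamber with finitely many actuators

*The PDE problems.* We consider three conservative systems on smooth bounded domains, in their energy spaces:

- the wave equation $w_{tt}=\Delta w$ with Dirichlet boundary condition, in dimension $d\ge2$;
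- the clamped plate $w_{tt}-\rho\Delta w_{tt}+\Delta^2w=0$ in dimension two, with $\rho>0$;
- a three-dimensional acoustic chamber with such a plate as a wall.

The last two are the models of [1, Sections 3.1 and 3.2] with the temperature removed. We allow any finite family of distributed, boundary or point actuators for which $B\in\mathcal L(\mathbb C^m,[\mathcal D(A^*)]')$.

*Failure of (HS).* Take $n$ disjoint translates of a bump function of diameter $cn^{-1/d}$ inside the domain, the plate or the chamber, where $d$ is its dimension. Use their linear combinations as velocities, with all other components zero. This gives an $n$-dimensional subspace of $\mathcal D(A)$ on which $\|Az\|\le Cn^{1/d}\|z\|$. By the min-max principle, at least $n$ frequencies satisfy $|\omega_l|\le Cn^{1/d}$. Since $d\ge2$, (HS) fails.

By Theorem 1.3(a), *for none of these systems does the optimal state semigroup exist on the energy space, whatever the finitely many actuators and the coercive weight $R$*. If the actuators are admissible and satisfy (F), Theorem 1.3(c) applies. Every finite sum of modes then has finite cost, yet optimal control can multiply the energy by an arbitrarily large factor in an arbitrarily short time.

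*The case $\rho=0$.* For the clamped Euler–Bernoulli plate, the $n$-th positive frequency is at least the $n$-th Dirichlet eigenvalue of $-\Delta$, hence at least $cn$. So (HS) holds. For actuators in $\mathcal D(A)$ that satisfy (F), the optimal states form a group. Rotational inertia thus changes the answer to the Question.

### 4.2. Dirichlet control on one end of a cylinder

The obstruction can disappear when there are infinitely many inputs. The definitions of Section 1.1 and Remark 1.2 apply unchanged to this case.

*The PDE problem.* Let $\Omega=\Sigma\times(0,\pi)$, where $\Sigma\subset\mathbb R^{d-1}$ is a smooth bounded domain and $d\ge2$. Consider
$$w_{tt}=\Delta w\ \text{ in }\Omega,\qquad w=u\ \text{ on }\Sigma\times\{0\},\qquad w=0\ \text{ on the rest of }\partial\Omega .$$
Take $U=L^2(\Sigma)$, $R=I$, and the state space $Y=L^2(\Omega)\times H^{-1}(\Omega)$ that is natural for Dirichlet control [13]. The norm of $H^{-1}$ is the one defined by the Dirichlet Laplacian.

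**Proposition 4.1.** *For this problem $V\neq Y$, but the optimal state semigroup exists on $Y$ and extends to a group.*

*Proof.* Expand in the Dirichlet eigenfunctions of $\Sigma$. The dynamics and the cost split into an orthogonal sum of single-input problems. For the eigenvalue $\kappa^2$, the coefficients along $\sqrt{2/\pi}\,\sin nx_d$ satisfy
$$w_n''+\omega_n^2w_n=\sqrt{2/\pi}\,n\,u,\qquad\omega_n=\sqrt{\kappa^2+n^2},\quad n\ge1 .$$
The frequencies are $\omega_{\pm n}=\pm\omega_n$. They are simple, and $\beta_{\pm n}=n/(\sqrt\pi\,\omega_n)$, so (F) holds. Since $\beta_1\to0$ as $\kappa\to\infty$, Remark 1.2 gives $V\ne Y$.

Let $\Lambda$ be the matrix with zero diagonal and entries $\beta_p/(\omega_p-\omega_q)$ for $p\neq q$. For positive $n\ne l$,
$$\sqrt\pi\,\Lambda_{nl}=\frac1{n-l}+\frac1{n+l}-\frac{n}{\omega_n(\omega_n+\omega_l)},\qquad \Lambda_{-n,-l}=-\Lambda_{nl}.$$
The last fraction is at most $1/(n+l)$. For all $n,l\ge1$, the entries $\Lambda_{n,-l}$ and $\Lambda_{-n,l}$ obey the same bound in modulus. By Hilbert's inequalities for the kernels $1/(n\pm l)$, $\Lambda$ is bounded uniformly in $\kappa$. Since
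$$H=\operatorname{diag}(\beta_p)-i\Lambda+i\int_0^\infty e^{-t}e^{-At}\Lambda e^{At}\,dt,$$
(TW) holds with a constant independent of $\kappa$. By Theorem 1.4(a), the optimal groups of the summands are uniformly bounded on $[-1,1]$. Their direct sum is the required group. ∎

In this example the interval $[\kappa,\kappa+1]$ contains about $\sqrt{2\kappa}$ frequencies of a single summand. So (1.4) does not hold uniformly in $\kappa$, and Theorem 1.5 would not suffice.

### 4.3. A heat-wave interaction without interface damping

*The PDE problem.* The following is a one-dimensional counterpart of the fluid-elasticity model in [1, Section 3.3], with the two velocities matched exactly:
$$\begin{cases}w_{tt}=w_{xx}\ \text{ in }(-1,0),\qquad\theta_t=\theta_{xx}\ \text{ in }(0,1),\\ w(t,-1)=\theta(t,1)=0,\\ w_t(t,0)=\theta(t,0),\qquad w_x(t,0)-\theta_x(t,0)=u(t).\end{cases}$$
The state is $(w,w_t,\theta)$, with squared norm $\|w_x\|^2+\|w_t\|^2+\|\theta\|^2$. The free dynamics is a contraction semigroup with compact resolvent. It has eigenvalues approaching $i\mathbb R$, and its smooth solutions decay polynomially [23]; see also [3].

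**Proposition 4.2.** *For this problem and every coercive $R$, the set $V$ is dense and different from $Y$. The optimal state semigroup exists on $Y$, and it is bounded and strongly stable.*

*Proof.* By polynomial decay, the zero control has finite cost on $\mathcal D(A^k)$ for large $k$. So $V$ is dense.

For $z=(w,v,\theta)\in\mathcal D(A^*)$ we have $B^*z=\theta(0)$, and
$$|B^*z|^2\le\|\theta_x\|^2=-\operatorname{Re}(A^*z,z).$$
Integrating along $e^{A^*t}z$ shows that $B$ is admissible. Applied to eigenvectors of $A^*$, the same inequality and Remark 1.2 give $V\ne Y$.

Let $A_0$ be the generator obtained by replacing the two interface conditions with $v(0)=\theta(0)=0$. It is normal, with simple eigenvalues $i\pi n$, $n\in\mathbb Z$, and $-\pi^2n^2$, $n\ge1$. So it satisfies (1.4).

The operators $A$ and $A_0$ agree on a subspace of codimension one in $\mathcal D(A_0)$. Their resolvents therefore differ by an operator of rank at most one and norm at most $2/\sigma$. Hence $A$ satisfies (1.4), and Theorem 1.5 applies. ∎
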